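# Private Counting of Highly Connected Signed and Induced Subgraphs: Hardness of Instance-Optimality under Sparse LPN

Claude

*Autonomous unpublished manuscript*

***Abstract*—Under edge differential privacy, the best error for a subgraph count on a given graph is governed by its local modulus, the largest change that about $1/\epsilon$ edits can cause. We show that polynomial-time mechanisms can miss this benchmark by an arbitrarily large power of $1/\epsilon$ when the effects of different copies of the pattern can cancel. Our lower bounds assume the hardness of sparse learning parity with noise (LPN) over a prime field, and use budgets $\epsilon$ that are inverse polynomial in the number of nodes. For the number of balanced minus unbalanced $k$-cliques, $k\ge12$, the best polynomial-time loss is $(1/\epsilon)^{\Theta(k)}$, up to logarithmic factors. A polynomial loss also occurs for induced counts in unsigned graphs. If the pattern or its complement is 11-connected, this loss is avoidable exactly for cliques and independent sets. In contrast, for signed triangles and 4-cycles we give a polynomial-time pure private mechanism whose error is within a constant of the modulus at radius $O(\log n/\epsilon)$, with no assumption.**

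## I. Introduction

The global sensitivity of a subgraph count is usually far larger than its sensitivity on the graph at hand. Accurate private release therefore requires noise that adapts to the input. Li, Li and Jin [1] achieve this for balanced and unbalanced triangles by computing smooth upper bounds on local sensitivity [3]. They identify the cost of this computation as a main obstacle in signed graphs, and propose cliques and 4-cycles as the next targets.

Their work raises a basic question: does polynomial time limit how well a private signed count can adapt to its input? Without a time limit, the inverse sensitivity mechanism is nearly optimal on every input [5]. For ordinary, non-induced counts, linear programming gives the same accuracy efficiently (see [6] and Section IV-A). This is so even though smooth sensitivity can be NP-hard to compute [4], because a mechanism need not compute any sensitivity. A lower bound must therefore apply to all mechanisms.

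We prove such a bound. Write $\gamma(f)$ for the least exponent of $(\ln n)/\epsilon$ that an efficient mechanism for $f$ must lose against the local modulus (Definition 3). The first three results below assume sparse LPN (Assumption 1), and their hard instances have inverse-polynomial $\epsilon$.

- **Signed cliques.** For the *net count* of $k$-cliques, balanced minus unbalanced, we prove $k/2500\le\gamma\le k$ for $k\ge12$. The net count of every 11-connected pattern has $\gamma\ge1/80$.
- **A dichotomy for induced counts.** Suppose that $H$ or its complement is 11-connected. The induced count of $H$ in unsigned graphs has $\gamma=0$ if $H$ is complete or empty, and $\gamma\ge1/80$ otherwise. This covers induced paths and cycles on at least 15 nodes.
- **Typical patterns.** For almost all $k$-node patterns, the induced count has $\gamma=\Omega(\log k)$.
- **Short signed cycles.** Unconditionally, the net counts of triangles and 4-cycles have $\gamma=0$.

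The lower bounds come from two random graphs. Each has a very stable count, and the two counts are far apart. Nevertheless, each graph is computationally indistinguishable from one member of a pair of graphs that differ in few edges. A private mechanism must answer alike on that pair, so an efficient one must answer alike on the two stable graphs.

**Roadmap.** Section II gives the definitions and the assumption. Section III proves the lower bounds, and Section IV presents the efficient mechanisms. Section V reviews related work, and Section VI concludes.

## II. Preliminaries

### A. Problem Statement

Let $E$ be the set of pairs of $n$ public nodes. A graph is a vector $A\in\Sigma^E$, where $\Sigma=\{-1,0,1\}$ for signed graphs and $\Sigma=\{0,1\}$ for unsigned graphs. The distance between two graphs is the number of pairs on which they differ. As in [1], an insertion, a deletion and a sign change each cost one.

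Fix a pattern $H$ with $k$ nodes, where $3\le k\le n$. Constants in asymptotic notation may depend on $H$, except in statements about growth in $k$. We study two statistics.

- For connected $H$ and signed $A$, the **net count** is $\mathrm{net}_H(A)=\sum_C\prod_{e\in C}A_e$, where $C$ ranges over the copies of $H$ in the complete graph. A copy is *balanced* if its product is $+1$ and *unbalanced* if it is $-1$. For triangles, the net count is $T^b-T^u$ in the notation of [1].
- For unsigned $A$, the **induced count** $\mathrm{ind}_H(A)$ is the number of $k$-sets that induce a graph isomorphic to $H$.

Both are multilinear polynomials. Each is a sum of at most $n^k$ products, whose factors are $A_e$ or $1-A_e$ for distinct pairs inside one $k$-set.

A graph is *$\kappa$-connected* if it has more than $\kappa$ nodes and stays connected when fewer than $\kappa$ are removed. We write $y^c=\prod_{v\in c}y_v$, and $x\circ y$ for the coordinatewise product.

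### B. Differential Privacy and Instance-Optimality

**Definition 1** (Edge DP [2]). *A mechanism $\mathcal A$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal A(A)\in O]\le e^\epsilon\Pr[\mathcal A(A')\in O]+\delta$ for all events $O$ and all $A,A'$ at distance one.*

**Definition 2** (Local modulus [5]). *For a statistic $f$, let $\omega_t(A)$ be the maximum of $|f(A')-f(A)|$ over all $A'$ within distance $t$ of $A$.*

Every $(\epsilon,0)$-DP mechanism has expected error $\Omega(\omega_{1/\epsilon}(A))$ on some graph within distance $1/\epsilon$ of $A$. Put $\tau=(\ln n)/\epsilon$. The inverse sensitivity mechanism has error at most $\omega_{O(\tau)}(A)$ with probability $2/3$ on every $A$ [5].

We call a mechanism *efficient* if, given $A$ and $\epsilon\in(0,1]$, it runs in time $\mathrm{poly}(n,1/\epsilon)$ and is $(\epsilon,\delta)$-DP for some $\delta\le\epsilon$.

**Definition 3** (Loss exponent). *A mechanism is $\gamma$-accurate if there is a constant $C$ such that, for all $A$ and $\epsilon$, with probability at least $2/3$,*
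$$|\mathcal A(A)-f(A)|\le C\tau^{\gamma}\,\omega_{C\tau^{1.01}}(A).$$
*The loss exponent $\gamma(f)$ is the infimum of all $\gamma\ge0$ for which an efficient $\gamma$-accurate mechanism exists.*

The enlarged radius and the large $\delta$ only strengthen the lower bounds. Our mechanisms use radius $O(\tau)$ and $\delta=0$.

### C. Mechanisms and the Hardness Assumption

**Proposition 1** (Sparse vector [7, §3.6]). *Consider an ordered list of $M$ scores of sensitivity one, each computable deterministically to within $1/2$. Let $t\ge1+16\ln(6M)/\epsilon$. There is an $(\epsilon,0)$-DP scan of the list with the following guarantee. If score $i$ is at most $t$, then with probability at least $2/3$ the scan returns an index $i'\le i$ whose score is at most $3t$.*

This is the usual AboveThreshold guarantee with the inequalities reversed. It is applied with threshold $2t$ to the computed scores, which have sensitivity at most two.

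A *sparse equation* in dimension $N$ over $\mathbb F_q$ consists of three distinct uniform indices $i_1,i_2,i_3$, independent uniform nonzero coefficients $\alpha_1,\alpha_2,\alpha_3$, and a right side $r$.

- In the *null* case, $r$ is uniform.
- In the *planted* case, all equations share a uniform secret $\sigma\in\mathbb F_q^N$. Each has $r=\sum_l\alpha_l\sigma_{i_l}$ with probability $1/2$, and a uniform $r$ otherwise.

**Assumption 1** (Sparse LPN). *Let $q$ be the least prime with $q\ge N^{1/40}$. Given $\lceil N^{1.4}\rceil$ independently drawn sparse equations, every randomized polynomial-time algorithm distinguishes the two cases with advantage $o(1)$.*

The binary problem goes back to Feige [8] and Alekhnovich [9], and the version over larger fields is used in cryptography [10]. It is conjectured to be hard with polynomially fewer than $N^{3/2}$ equations. See [11] for background and for evidence from low-degree tests.

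## III. Lower Bounds for Efficient Mechanisms

**Theorem 1.** *Under Assumption 1, the following hold.*

1. *If $H$ is 11-connected, then $\gamma(\mathrm{net}_H)\ge1/80$.*
2. *If $H$ is neither complete nor empty, and $H$ or its complement is 11-connected, then $\gamma(\mathrm{ind}_H)\ge1/80$.*
3. *For $k\ge12$, $\gamma(\mathrm{net}_{K_k})\ge\frac1{80}\lfloor(k+8)/20\rfloor\ge k/2500$.*
4. *As $k\to\infty$, a $1-o(1)$ fraction of the graphs $H$ on $k$ labeled nodes have $\gamma(\mathrm{ind}_H)=\Omega(\log k)$.*

We first turn sparse equations into a polynomial of degree five with a hidden symmetry. We then realize this polynomial, and a flatter version of it, as a subgraph count.

Throughout this section $N=6d$ and $d\to\infty$, so $q=\Theta(d^{1/40})$. Set
$$m=\lceil d^{4/3}\rceil,\qquad B=\Big\lfloor\frac m{300q^5}\Big\rfloor,\qquad R=\lfloor d\sqrt q\rfloor,\qquad \eta=q^{-1/2}.$$
Since $q^6=o(d^{1/6})$, these parameters satisfy
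$$\frac{\sqrt{mdq}}B=O(\eta),\qquad\frac RB=O(\eta),\qquad\frac R{B^2}\Big(\frac m{dq}\Big)^2=O(\eta^2).\tag{1}$$

### A. A Polynomial with a Hidden Symmetry

Split the coordinates of $\sigma$ into blocks $0,\dots,5$ of size $d$. For $l\in[5]$, let $V_l=\{l\}\times[d]\times\mathbb F_q$. The elements of $V=\bigcup_lV_l$ are called *variables*. The secret defines the set
$$S=\{(l,i,\sigma_{l,i}):l\in[5],\ i\in[d]\},$$
which has size $5d$ and density $\rho=1/q$ in each $V_l$.

Let $c=(c_1,\dots,c_5)$ be uniform in $V_1\times\dots\times V_5$. Put $\chi_l(c)=1$ if $c_l\in S$, and $\chi_l(c)=-1/(q-1)$ otherwise. These five functions are independent, with mean zero and variance $1/(q-1)$.

**Lemma 1.** *For large $q$ there are rationals $\phi_Q$, computable from $q$ and bounded in absolute value by $4q^5$, such that*
$$\Phi(c)=1+\sum_{Q\subseteq[5],\,|Q|\ge3}\phi_Q\prod_{l\in Q}\chi_l(c)$$
*vanishes whenever $|c\cap S|$ is even.*

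*Proof.* Let $\nu_0=\nu_2=\nu_4=0$ and
$$\nu_1=\frac{15-35\rho+20\rho^2}8,\quad\nu_3=\frac{-10+50\rho-40\rho^2}8,\quad\nu_5=\frac{3-15\rho+20\rho^2}8.$$
Direct calculation gives
$$\sum_j\nu_j=1,\qquad\sum_jj\nu_j=5\rho,\qquad\sum_j\binom j2\nu_j=10\rho^2.$$
Define $\Phi(c)=\nu_j/\Pr[|c\cap S|=j]$ when $|c\cap S|=j$. By symmetry, the three identities say that weighting by $\Phi$ preserves the expectation of every product of at most two indicators $\mathbf 1[c_l\in S]$.

Expand $\Phi$ in the orthogonal products of the $\chi_l$. The constant term is therefore one, and the terms of degrees one and two vanish. Finally, $|\phi_Q|\le q^5\,\mathbb E|\Phi|=q^5\sum_j|\nu_j|\le4q^5$. □

Pairwise independence is a familiar way to hide a planted solution [12]. Here it is imposed on a signed measure, which can be supported on odd intersections even though $S$ is sparse.

**Lemma 2.** *In polynomial time, the equations can be turned into $m$ pairs $(c,w)$ with $w\in\{\pm1\}$. Up to total variation $o(1)$, and given $\sigma$ in the planted case, the pairs are independent, each $c$ is uniform, and*
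$$\mathbb E[w\mid c]=\begin{cases}B/m&\text{in the null case,}\\(B/m)\,\Phi(c)&\text{in the planted case.}\end{cases}$$

*Proof.* We first show how to draw, for any $Q\subseteq[5]$ with $|Q|\ge3$, an equation with one uniform index in each block of $Q$ and uniform nonzero coefficients.

Keep the input equations that meet three different blocks. The *pivot* of such an equation is its index in the lowest block. Sort the equations into buckets by their three blocks and their pivot. To draw an equation, choose a uniform pivot and use fresh equations with that pivot as follows.

- If $|Q|=3$, take an equation on the blocks $Q$.
- If $Q=\{l_1,l_2,l_3,l_4\}$, take equations on $\{0,l_1,l_2\}$ and $\{0,l_3,l_4\}$. Scale both pivot coefficients to one and subtract.
- If $Q=[5]$, take equations on $\{1,2,3\}$ and $\{1,4,5\}$. Scale both pivot coefficients to one, add, and multiply by a uniform nonzero scalar. The pivot coefficient is nonzero because $q$ is odd.

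In the planted case, the result is correct with probability $\kappa_Q$ and has a uniform right side otherwise. Here $\kappa_Q=1/2$ for $|Q|=3$, and $\kappa_Q=1/4$ for larger $Q$. In the null case, the right side is always uniform.

By Chernoff bounds, with probability $1-o(1)$ every bucket contains $\Omega(d^{0.4})$ equations, while $m$ draws request only $O(d^{1/3})$ from it. We may therefore treat the buckets as unlimited independent supplies.

To generate $(c,w)$, choose $Q$ uniformly among the 17 subsets of $[5]$ that are empty or have size at least three. If $Q\ne\emptyset$, draw an equation on $Q$, with indices $i_l$, coefficients $\alpha_l$ and right side $r$. Choose the remaining indices $i_l$ and the values $a_1,\dots,a_5\in\mathbb F_q$ uniformly, and put $c_l=(l,i_l,a_l)$.

Draw $w$ with mean $17B/m$ if $Q=\emptyset$, and otherwise with mean
$$\frac{17B\phi_Q}{m\kappa_Q(1-\rho)}\Big(\mathbf 1\Big[\sum_{l\in Q}\alpha_la_l=r\Big]-\rho\Big).$$
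This number has absolute value at most $272/300$.

For uniform $r$, the term in parentheses has mean zero. For a correct equation, expansion in the additive characters of $\mathbb F_q$ gives
$$\Pr_\alpha\Big[\sum_{l\in Q}\alpha_l(a_l-\sigma_{l,i_l})=0\Big]-\rho=(1-\rho)\prod_{l\in Q}\chi_l(c).$$
Averaging over $Q$ proves both cases. □

Number the pairs $(c_j,w_j)$ for $j\in[m]$; from now on, $c_j$ denotes the $j$th tuple. If a tuple shares two or more variables with another, reset its $w_j$ to zero. The other tuples are *retained*. Call the resulting list $\mathcal T$, and define
$$g(y)=\frac1B\sum_jw_j\,y^{c_j}.$$

**Lemma 3.**

1. *In the null case, the following holds with probability $1-o(1)$. Every variable lies in at most $2m/(dq)$ tuples. Moreover, $g(y)=1+O(\eta)$ for all $y\in\{-1,0,1\}^V$ with at most $2R$ entries different from one.*
2. *In the planted case, given $\sigma$, the lists $(c_j,(-1)^{|c_j\cap S|}w_j)_j$ and $(c_j,-w_j)_j$ have the same law, up to total variation $o(1)$.*

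*Proof.* The bound on occurrences is a Chernoff bound. Before resetting, $\mathbb Eg(y)$ is the product of the averages of $y$ over the five sets $V_l$. For the stated $y$, each average is within $4R/(dq)\le4\eta$ of one.

By Hoeffding's inequality and a union bound over the $3^{5dq}$ vectors $y$, with probability $1-o(1)$ all deviations from the mean are at most $4\sqrt{mdq}/B$. The expected number of reset weights is $O(m^2/(dq)^2)=o(d)$, so with probability $1-o(1)$ there are at most $R$ of them. Part 1 follows from (1).

For part 2, Lemma 1 gives $(-1)^{|c\cap S|}\Phi(c)=-\Phi(c)$. The law of a random sign is determined by its mean, and resetting depends only on the tuples. □

### B. From Encodings to Lower Bounds

Fix an odd constant $J$. A *template* is a graph with disjoint distinguished node pairs indexed by $[J]\times V$. The nodes of these pairs form the *core*.

For $x\in\{\pm1\}^V$, the graph $A(x)$ is obtained by giving every pair $(i,v)$ the value $x_v$. In a signed graph, this is the sign of the edge. In an unsigned graph, $+1$ means present and $-1$ means absent.

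Given $\mathcal T$, choose $b\in\{\pm1\}$ and $x\in\{\pm1\}^V$ uniformly. Form the masked list
$$\mathcal U=(c_j,u_j)_j,\qquad u_j=b\,w_j\,x^{c_j}.$$

**Definition 4** (Encoding). *An encoding of order $h$ for $f$ is a randomized polynomial-time algorithm that sees only $\mathcal U$ and outputs a template, an offset $\zeta$ and a scale $\mu>0$. In the null case, with probability $1-o(1)$, every $A'$ within distance $R$ of $A(x)$ must satisfy*
$$f(A')=\zeta+\mu\,(b+O(\eta^h)).\tag{2}$$

**Lemma 4.** *Under Assumption 1, if $f$ has an encoding of order $h$, then $\gamma(f)\ge h/80$.*

*Proof.* Suppose that $\mathcal A$ is efficient and $\gamma$-accurate, with $\gamma<h/80$. Given the equations, construct $A(x)$ and run $\mathcal A$ with $\epsilon=1/(100Jd)$. Accept if $b\,(\mathcal A(A(x))-\zeta)>0$. This test takes polynomial time.

Consider the null case. Since $n\le\mathrm{poly}(d)$, we have $\tau=O(d\log d)$. Hence $C\tau^{1.01}\le R$ and $\tau^\gamma\eta^h=o(1)$. By (2), $\omega_R(A(x))=O(\mu\eta^h)$, so the promised error is $o(\mu)$. The test accepts with probability at least $2/3-o(1)$.

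Consider the planted case, and fix $\sigma$. Draw $(\mathcal U,x)$ conditioned on $b=1$, and let $x'$ be $x$ with the entries in $S$ negated. Then $x'$ is uniform and independent of $\mathcal T$, and
$$u_j=(-1)^{|c_j\cap S|}\,w_j\,(x')^{c_j}.$$
By Lemma 3, the pair $(\mathcal U,x')$ has the law of the instance conditioned on $b=-1$, up to $o(1)$.

The two values of $b$ can thus be coupled so that they share the template and the offset, and their graphs are at distance $5Jd$. One edit changes the output law by at most $e^\epsilon-1+\delta\le2.1\epsilon$ in total variation. The two output laws are therefore within $0.105$ of each other. The test accepts with probability at most $0.5525+o(1)$, contradicting Assumption 1. □

### C. Highly Connected Patterns

Our templates consist of the core and many *replicas*. A replica is a set of $k-a$ new nodes attached to a set of $a$ core nodes. The new nodes have no neighbors outside these $k$ nodes.

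For a graph $A'$, the *ideal count* is the sum, over all replicas, of the contribution of the corresponding $k$-set. In this sum, core pairs are read from $A'$ and all other pairs are read from the template.

**Lemma 5.** *Suppose that every replica is attached to at most $10J$ core nodes and that $H$ is $(10J+1)$-connected. Within distance $R$ of $A(x)$, the net or induced count of $H$ differs from its ideal count by $O((dq)^k)$.*

*Proof.* At most $2R$ replicas contain an endpoint of an edited pair. Together with the core, they have $O(dq)$ nodes. The $k$-sets among these nodes contribute $O((dq)^k)$ to either count.

Any other copy of $H$ contains a node of an unedited replica. If it also contained a node outside that replica and its attachments, then at most $10J$ attachments would disconnect it. So its node set is exactly the $k$-set of that replica. □

Let $\lambda=d^{2k}$, so that the error in Lemma 5 is $O(\lambda)$.

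*Proof of Theorem 1, parts 1 and 2.* We construct encodings of order one with $J=1$.

A *gadget* for a retained tuple is built as follows. Choose $Q\subseteq[5]$ and $|Q|$ disjoint node pairs of $H$. Identify them with the pairs of the tuple's variables in the positions $Q$. Set the other pairs among these core nodes as in $H$, and attach $\lambda$ replicas of the rest of $H$.

Two retained tuples share at most one variable. Therefore gadgets do not conflict, and an edit to a core pair that is not a variable affects at most one gadget. Below, $y$ denotes the variable values in $A'$. It differs from $x$ in at most $R$ entries.

**Net counts.** Since $H$ has minimum degree at least 11, it has five disjoint edges. Use them in every gadget. In each replica for tuple $j$, give one edge the sign $u_j$. Make all other non-variable edges positive. Lemma 5 gives
$$\mathrm{net}_H(A')=\lambda\Big(\sum_ju_jy^{c_j}+O(R)\Big)=\lambda B\big(b\,g(x\circ y)+O(R/B)\big).$$
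By Lemma 3 and (1), this is (2) with $\zeta=0$ and $\mu=\lambda B$.

**Induced counts.** Complementing both the input and the pattern preserves distances and counts. So assume that $H$ is 11-connected and not complete.

Let $\xi\in\{0,1\}^5$ record which variable pairs of a tuple are edges. The *predicate* $P(\xi)$ of a gadget indicates whether the $k$-set of a replica induces $H$.

If all chosen pairs are edges of $H$, counting edges shows that $P=\xi^Q$. For $Q\neq\emptyset$, we can also choose exactly one non-edge, because four disjoint edges remain after its endpoints are removed. Counting edges then shows that, for some nonempty $K\subseteq Q$,
$$P=\sum_{l\in K}(1-\xi_l)\,\xi^{Q\setminus\{l\}}=\sum_{l\in K}\xi^{Q\setminus\{l\}}-|K|\,\xi^Q.$$
By induction on $|Q|$, both $\xi^Q$ and $-\xi^Q$ are nonnegative rational combinations of predicates, up to an additive constant. The same is then true of $\pm\prod_l(2\xi_l-1)$.

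We also have $P=1$, by taking $Q=\emptyset$, and $P=0$, by attaching nothing. Hence there are constants $\beta_0$ and $\beta>0$, and distributions $\mathcal D_{\pm1}$ on gadgets, such that
$$\mathbb E_{\mathcal D_{\pm1}}P(\xi)=\beta_0\pm\beta\prod_l(2\xi_l-1).$$

For each of the $m'$ retained tuples, independently draw a gadget from $\mathcal D_{u_j}$. By Hoeffding's inequality and a union bound, with probability $1-o(1)$ the sum of the predicates equals
$$\beta_0m'+\beta\sum_ju_jy^{c_j}+O(\sqrt{mdq})$$
for all $y\in\{\pm1\}^V$. Edits to other core pairs affect at most $R$ gadgets. Lemmas 3 and 5 and (1) now give (2), with $\zeta=\lambda\beta_0m'$ and $\mu=\lambda\beta B$.

In both cases, Lemma 4 completes the proof. □

For a path or cycle on at least 15 nodes, removing at most ten nodes leaves at least five. These cannot span a complete bipartite graph, because all degrees are at most two. The complement is thus 11-connected, and part 2 applies.

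### D. Amplifying the Gap

To obtain higher order, we take the majority of $J$ copies of $g$. Let $h=(J+1)/2$, and write majority on $\{\pm1\}^J$ as the multilinear polynomial $\mathrm{Maj}(z)=\sum_Ia_Iz^I$. Only sets $I$ of odd size occur, and each $2^Ja_I$ is an integer.

Majority equals one whenever fewer than $h$ inputs are negative. As a polynomial in the differences $z_i-1$, the function $\mathrm{Maj}-1$ therefore has no term of degree below $h$. If all $z_i=1+O(\eta)$, it follows that
$$\mathrm{Maj}(z)=1+O(\eta^h),\qquad\partial_I\mathrm{Maj}(z)=O\big(\eta^{\max(h-|I|,0)}\big)\quad(I\ne\emptyset).\tag{3}$$

A *term* consists of a set $I$ with $a_I\ne0$ and a retained tuple $j_i$ in copy $i$ of $V$ for each $i\in I$. It involves $10|I|$ core nodes. Its *sign* is $\mathrm{sgn}(a_I)\prod_{i\in I}u_{j_i}$. Its *multiplicity* is the integer $\mu|a_I|B^{-|I|}$, where $\mu=(2B)^J\lambda$. With this scale, the error in Lemma 5 is $O(\mu\eta^h)$.

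*Proof of Theorem 1, part 3.* Let $J$ be the largest odd integer with $10J+2\le k$. Then $h=\lfloor(k+8)/20\rfloor$.

Make every non-variable core pair a positive edge. For each term, attach as many replicas as its multiplicity, each completing its core nodes to a $k$-clique. One edge of each replica carries the sign of the term, and its other edges are positive.

Fix $A'$ within distance $R$ of $A(x)$. We must control edits to all core pairs, including pairs between different copies of $V$.

Let $W_i(j)$ be $B^{-1}w_jx^{c_j}$ times the product of $A'$ over all pairs among the ten nodes of tuple $j$ in copy $i$. Suppose that $z\in\{-1,0,1\}^V$ has at most $R$ entries different from one. Edits to non-variable pairs inside copy $i$ affect at most $R$ retained tuples, so Lemma 3 and (1) give
$$\sum_jW_i(j)\,z^{c_j}=1+O(\eta).\tag{4}$$
In particular, $g_i:=\sum_jW_i(j)=1+O(\eta)$.

Let $1+Y_{ii'}(j,j')$ be the product of $A'$ over the pairs between tuple $j$ in copy $i$ and tuple $j'$ in copy $i'$. The ideal count is $b\mu\Psi$, where
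$$\Psi=\sum_Ia_I\sum_{(j_i)_{i\in I}}\ \prod_{i\in I}W_i(j_i)\prod_{\{i,i'\}\subseteq I}\big(1+Y_{ii'}(j_i,j_{i'})\big).$$

Expand the last product. For a graph $\Lambda$ on $[J]$, let $I(\Lambda)$ be its set of non-isolated vertices. Then
$$\Psi=\sum_\Lambda Z_\Lambda\cdot\partial_{I(\Lambda)}\mathrm{Maj}(g_1,\dots,g_J),$$
$$Z_\Lambda=\sum_{(j_i)_{i\in I(\Lambda)}}\ \prod_{i\in I(\Lambda)}W_i(j_i)\prod_{ii'\in\Lambda}Y_{ii'}(j_i,j_{i'}).$$

We claim that $Z_\Lambda=O(\eta^{|I(\Lambda)|})$. Choose a maximal matching in $\Lambda$, and fix the indices $j_i$ at its endpoints. The unmatched vertices are independent in $\Lambda$, so the sum over their indices factorizes.

Consider the factor of an unmatched $i\in I(\Lambda)$. Write each incident $Y$ as $(1+Y)-1$ and expand. A product of factors $1+Y$ has the form $z^{c_{j_i}}$. Here $z_v$ is the product of $A'$ over the pairs between variable $(i,v)$ and the relevant fixed tuples, so at most $R$ entries of $z$ differ from one. By (4), each resulting sum is $1+O(\eta)$. Since $i$ has at least one neighbor, the alternating signs cancel the ones, and the factor is $O(\eta)$.

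It remains to sum over the matched indices. Bound $|Y|\le2$ on the remaining edges outside the matching. On a matching edge, at most $R(2m/(dq))^2$ pairs of tuples have $Y\ne0$. Since $|W_i(j)|\le1/B$, each matching edge contributes $O(\eta^2)$ by (1). This proves the claim.

The empty graph has $Z_\Lambda=1$, so (3) yields $\Psi=1+O(\eta^h)$. By Lemma 5, this is an encoding of order $h$ with $\zeta=0$. Apply Lemma 4. □

*Proof of Theorem 1, part 4.* Let $J$ be the largest odd integer with $10J\le\frac12\log_2k$. A uniformly random $H$ has the following properties with probability $1-o(1)$.

- **It is $(10J+1)$-connected.** Any two nodes have at least $k/5$ common neighbors.
- **It contains every graph on at most $10J$ nodes as an induced subgraph.** A prescribed adjacency to a given set of at most $10J$ nodes is missing with probability $e^{-\Omega(\sqrt k)}$. Take a union bound, and embed the nodes one at a time.
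- **No nonempty set of edits inside $10J$ nodes gives a graph isomorphic to $H$.** We use the asymmetry argument of Erdős and Rényi [13]. A permutation moving $s\geq2$ nodes moves at least $sk/3$ pairs. At least $sk/6$ of the comparisons between a pair and its image are independent fair coins. At most $(10J)^2$ of them show a difference with probability $e^{-\Omega(sk)}$. Sum over the at most $k^s$ permutations for each $s$.

Fix such an $H$, and leave the non-variable core pairs empty. For each term, consider every graph $F$ on its core nodes in which the product of the variable values equals the term's sign. For each such $F$, attach twice the term's multiplicity in replicas that would complete $F$ to $H$.

By the third property, a replica contributes to the ideal count exactly when its attachments induce its own $F$. The term thus contributes its multiplicity times
$$1+(\text{sign of the term})\cdot(\text{product of its variable values}),$$
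whatever the other core pairs are.

Let $\zeta$ be the sum of the multiplicities, and let $y^{(i)}$ be the variable values in copy $i$. The ideal count is
$$\zeta+b\mu\,\mathrm{Maj}\big(g(x\circ y^{(1)}),\dots,g(x\circ y^{(J)})\big).$$
Lemmas 3 and 5 and (3) give an encoding of order $h=\Omega(\log k)$. Apply Lemma 4. □

**Remark.** For net counts the offset is zero. On the null instances, the inverse sensitivity mechanism therefore has relative error $o(1)$. Under Assumption 1, an efficient mechanism at the same $\epsilon$ cannot report even the sign of the count with probability $0.6$.

## IV. Efficient Mechanisms

In this section $t=\lceil C_0\tau\rceil$, where the constant $C_0$ is large enough that $t\ge k^2$ and Proposition 1 applies to the lists below.

### A. Counts without Cancellation

The next result adapts the linear programming form of the shifted inverse mechanism of Fang, Dong and Yi [6]. We include it because it supplies the easy side of the dichotomy.

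**Proposition 2.** *Let $f$ count the non-induced copies of a connected $H$, its balanced copies, or its unbalanced copies. There is an efficient $(\epsilon,0)$-DP mechanism with error at most $\frac e{e-1}\omega_{3t}(A)$ with probability at least $2/3$.*

*Proof.* Let $\mathcal C(A)$ be the family of counted edge sets, and define
$$F_s(A)=\min\Big\{\sum_{C\in\mathcal C(A)}\max\Big(0,1-\sum_{e\in C}z_e\Big):z\in[0,1]^E,\ \sum_ez_e\le s\Big\}.$$
If $A'$ differs from $A$ only at $e$, setting $z_e=1$ shows that $F_{s+1}(A')\le F_s(A)$. So the least integer $s\ge0$ with $F_s(A)\le y$ is a score of sensitivity one. It is zero at $y=f(A)$.

Scan $y=0,1,\dots,n^k$ using Proposition 1. With probability at least $2/3$, the output satisfies $F_{3t}(A)\le y\le f(A)$.

Now $f(A)-F_{3t}(A)$ is the value of the linear relaxation of maximum coverage with budget $3t$. Some $3t$ pairs cover at least a $1-1/e$ fraction of this value [14]. Deleting them removes the covered copies and creates none. □

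Hence $\gamma(\mathrm{ind}_H)=0$ for complete $H$ and, by complementation, for empty $H$. Balanced and unbalanced cliques can also each be counted efficiently. Their difference is hard because it can be far more stable than either count.

### B. Counts with Cancellation

Let $\Gamma_t(A)$ be the sum of the $t$ largest absolute entries of $\nabla f(A)$. For net triangles, these entries are the wedge differences $|w^+_{i,j}-w^-_{i,j}|$ of [1].

**Theorem 2.** *Let $f$ be a net or induced count of a fixed $k$-node pattern. There is an efficient $(\epsilon,0)$-DP mechanism whose error, with probability at least $2/3$, is $O(t^k\omega_t(A))$. For the net count of $k$-cycles with $k\in\{3,4\}$, its error is $O(\Gamma_t(A)+t^{k/2})$, and also $O(\omega_t(A))$.*

Following Hopkins, Kamath, Majid and Narayanan [15], we score candidate answers by a semidefinite relaxation. Our score uses the trapezoid rule, which is exact for quadratics. The mechanism therefore never has to bound the second derivatives of $f$.

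Let $\mathcal F_j$ be the span of the functions of $z\in\Sigma^E$ that depend on at most $j$ coordinates. A *pseudo-expectation* is a linear map $\tilde{\mathbb E}$ on $\mathcal F_{2k^2}$ with $\tilde{\mathbb E}1=1$ and $\tilde{\mathbb E}\psi^2\ge0$ for all $\psi\in\mathcal F_{k^2}$. A nonnegative function of at most $k^2$ coordinates is such a square. Thus $\tilde{\mathbb E}$ respects inequalities involving at most $k^2$ coordinates, and sums of them.

Put $I_e=\mathbf 1[z_e\ne A_e]$ and $\Delta=\sum_eI_e$. For $p\in\mathbb R^E$, define
$$\hat f=\tilde{\mathbb E}\big[f(z)-\tfrac12\langle\nabla f(z),z\rangle\big]+\tfrac12\langle p,A\rangle.$$
The score of a pair $(L,y)$ is
$$\min_{\tilde{\mathbb E},\ \|p\|_\infty\le L/t}\max\Big\{\max_{1\le j\le k}(\tilde{\mathbb E}\Delta^j)^{1/j},\ \ \frac tL\|\tilde{\mathbb E}\nabla f-p\|_1,\ \ \frac tL|\hat f-y|\Big\}.\tag{5}$$

**Algorithm 1: Private Counting by the Trapezoid Rule**

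1. List the integer pairs $(L,y)$ with $1\le L\le k^2n^k$ and $|y|\le n^k$, in increasing order of $L$.
2. Apply Proposition 1 to the scores (5).
3. Return the selected $y$, or zero if no pair is selected.

**Lemma 6.** *Algorithm 1 is efficient and $(\epsilon,0)$-DP.*

*Proof.* Fix $\tilde{\mathbb E}$ and $p$, and edit one entry of $A$. The second quantity in (5) is unchanged. The third changes by at most one, since $\|p\|_\infty\le L/t$.

Suppose that the first quantity was $s$. Termwise comparison bounds the new $j$th moment by $\tilde{\mathbb E}(\Delta+1)^j\le(s+1)^j$. So the score has sensitivity one.

The $k$th power of the objective is convex in $(\tilde{\mathbb E},p)$. Its domain is bounded and has a semidefinite description of polynomial size. The domain also contains a ball of inverse-polynomial radius around the uniform distribution with $p=0$. The ellipsoid method [16] therefore computes the score to within $1/2$ in polynomial time. Proposition 1 gives privacy. □

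*Proof of Theorem 2.* Let $L^*=\max(1,\Gamma_t(A))$. Take $\tilde{\mathbb E}$ to be evaluation at $A$, and let $p$ be $\nabla f(A)$ with its $t$ largest absolute entries set to zero. This shows that $(L^*,f(A))$ has score at most $t$.

With probability at least $2/3$, the selected pair therefore has $L\le L^*$ and score at most $3t$. Fix $\tilde{\mathbb E}$ and $p$ that witness this score.

Put $u=z-A$ and $f_j=\sum_{|F|=j}\partial_Ff(A)\,u^F$. Then $f(z)=\sum_jf_j$ and $\langle\nabla f(z),u\rangle=\sum_jjf_j$, so
$$f(z)-\tfrac12\langle\nabla f(z),u\rangle=f(A)+\tfrac12f_1+\sum_{j\ge3}(1-j/2)f_j.$$
The pseudo-expectation of the left side differs from $\hat f$ by at most $3L/2$. Also, $|u_e|\le2I_e$ implies $\|\tilde{\mathbb E}u\|_\infty\le2$ and $\|\tilde{\mathbb E}u\|_1\le6t$. Hence $|\tilde{\mathbb E}f_1|\le6\Gamma_t(A)$, and
$$|y-f(A)|=O\Big(1+\Gamma_t(A)+\sum_{j\ge3}|\tilde{\mathbb E}f_j|\Big).\tag{6}$$

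**The first two terms.** Every coordinate admits a legal move by $+1$ or $-1$. Mixed finite differences along such moves give $|\partial_Ff(A)|\le2^{|F|}\omega_t(A)$ for $1\le|F|\le k^2$. Some derivative of top order is a nonzero integer, so $1=O(\omega_t(A))$.

Choose a legal unit move for each of the $t$ largest absolute gradient entries. Group the moves by the sign of their first-order effect. One group has total absolute effect at least $\Gamma_t(A)/2$. Apply each move of that group independently with probability $s$.

The expected change in $f$ is a polynomial in $s$ of bounded degree, and it is bounded by $\omega_t(A)$ on $[0,1]$. Its coefficients are therefore $O(\omega_t(A))$. The linear coefficient gives $\Gamma_t(A)=O(\omega_t(A))$.

**General patterns.** A set $F$ with $\partial_Ff\ne0$ spans at most $k$ nodes. It contains a set $F_0$ of at most $k$ pairs that spans the same nodes, and each $F_0$ arises from $O(1)$ sets $F$. Since $|u^F|\le2^{|F|}\prod_{e\in F_0}I_e$,
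$$\sum_{j\ge3}|\tilde{\mathbb E}f_j|=O(\omega_t(A))\sum_{j=1}^k\tilde{\mathbb E}\Delta^j=O(t^k\omega_t(A)).$$

**Four-cycles.** Any three edges of a 4-cycle include two opposite edges. Two disjoint edges are opposite in exactly two 4-cycles. Thus $|\tilde{\mathbb E}f_3|+|\tilde{\mathbb E}f_4|=O(\tilde{\mathbb E}\Delta^2)=O(t^2)$.

**Triangles.** View $u$ as a symmetric matrix $U$, so that $f_3=\langle U,U^2\rangle/6$. Termwise comparison gives $\tilde{\mathbb E}\|U\|_F^2=O(t)$. Bounding each product $U_{ab}U_{bc}U_{cd}U_{da}$ by $16I_{ab}I_{cd}$ gives $\tilde{\mathbb E}\|U^2\|_F^2=O(t^2)$. The Cauchy–Schwarz inequality for $\tilde{\mathbb E}$ yields $|\tilde{\mathbb E}f_3|=O(t^{3/2})$.

**Comparison with the modulus.** For both cycles, (6) is now $O(\Gamma_t(A)+t^{k/2})$. The error is also at most $2n^k$.

Choose $r=\min(n,\lfloor\sqrt t\rfloor)$ nodes. Independently set each pair among them to one with probability $s$, and to zero otherwise. The expected change in $f$ is a polynomial in $s$ whose coefficient of $s^k$ is the number of $k$-cycles in $K_r$. Hence $\omega_t(A)=\Omega(r^k)=\Omega(\min(n^k,t^{k/2}))$, and the error is $O(\omega_t(A))$. □

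Together, Theorems 1 and 2 give $\gamma(\mathrm{net}_{K_k})=\Theta(k)$ under Assumption 1.

## V. Related Work

**Input-Dependent Noise.** Smooth sensitivity [3] and ladder functions [17] calibrate noise to bounds on nearby local sensitivities. Li, Li and Jin [1] carry the smooth sensitivity approach over to signed triangles. Karwa et al. [4] show that smooth sensitivity is NP-hard to compute for 2-triangles, which restricts that particular method. Dong and Yi [18] obtain near instance-optimality for conjunctive queries, with a ratio that depends on $\epsilon$. Our benchmark is that of Asi and Duchi [5]. Monotonicity leads to efficient mechanisms in [6] and [19]. Theorem 1 shows how much can be lost without it.

**Computational Limits of Privacy.** Cryptographic lower bounds are known for synthetic data and large query families [20], [21]. Georgiev and Hopkins [22] obtain computational gaps for private sparse mean estimation. Linder et al. [23] prove query lower bounds for functions given as black boxes. Our statistic is one explicit number, computable exactly in polynomial time. We know of no earlier published lower bound of this kind for a fixed subgraph count.

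## VI. Conclusion

Under sparse LPN, cancellation creates a polynomial gap between efficient and unrestricted private subgraph counting at inverse-polynomial privacy budgets. For net clique counts, the exponent of this gap grows linearly with the clique size. Net counts of triangles and 4-cycles have no such gap. The constants 11 and $1/80$ are not optimized. Small signed cliques, longer signed cycles, and induced patterns for which neither the pattern nor its complement is 11-connected remain to be classified.

## References

[1] Z. Li, R.-H. Li, and F. Jin, "Triangle counting over signed graphs with differential privacy."

[2] C. Dwork, F. McSherry, K. Nissim, and A. Smith, "Calibrating noise to sensitivity in private data analysis," in *TCC*, 2006.

[3] K. Nissim, S. Raskhodnikova, and A. Smith, "Smooth sensitivity and sampling in private data analysis," in *STOC*, 2007.

[4] V. Karwa, S. Raskhodnikova, A. Smith, and G. Yaroslavtsev, "Private analysis of graph structure," *TODS*, vol. 39, no. 3, 2014.

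[5] H. Asi and J. C. Duchi, "Near instance-optimality in differential privacy," arXiv:2005.10630, 2020.

[6] J. Fang, W. Dong, and K. Yi, "Shifted inverse: A general mechanism for monotonic functions under user differential privacy," in *CCS*, 2022.

[7] C. Dwork and A. Roth, *The Algorithmic Foundations of Differential Privacy*. Now Publishers, 2014.

[8] U. Feige, "Relations between average case complexity and approximation complexity," in *STOC*, 2002.

[9] M. Alekhnovich, "More on average case vs approximation complexity," in *FOCS*, 2003.

[10] Q. Dao, Y. Ishai, A. Jain, and H. Lin, "Multi-party homomorphic secret sharing and sublinear MPC from sparse LPN," in *CRYPTO*, 2023.

[11] K. Bangachev, G. Bresler, S. Tiegel, and V. Vaikuntanathan, "Near-optimal time-sparsity trade-offs for solving noisy linear equations," arXiv:2411.12512, 2024.

[12] V. Feldman, W. Perkins, and S. Vempala, "On the complexity of random satisfiability problems with planted solutions," in *STOC*, 2015.

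[13] P. Erdős and A. Rényi, "Asymmetric graphs," *Acta Math. Acad. Sci. Hungar.*, vol. 14, 1963.

[14] A. Ageev and M. Sviridenko, "Pipage rounding: A new method of constructing algorithms with proven performance guarantee," *J. Comb. Optim.*, vol. 8, 2004.

[15] S. B. Hopkins, G. Kamath, M. Majid, and S. Narayanan, "Robustness implies privacy in statistical estimation," in *STOC*, 2023.

[16] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[17] J. Zhang, G. Cormode, C. M. Procopiuc, D. Srivastava, and X. Xiao, "Private release of graph statistics using ladder functions," in *SIGMOD*, 2015.

[18] W. Dong and K. Yi, "A nearly instance-optimal differentially private mechanism for conjunctive queries," in *PODS*, 2022.

[19] G. Brown, E. Linder, M. Majid, and V. Singhal, "Privately estimating monotone statistics in polynomial time," arXiv:2605.27912, 2026.

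[20] C. Dwork, M. Naor, O. Reingold, G. N. Rothblum, and S. Vadhan, "On the complexity of differentially private data release: Efficient algorithms and hardness results," in *STOC*, 2009.

[21] J. Ullman and S. Vadhan, "PCPs and the hardness of generating private synthetic data," in *TCC*, 2011.

[22] K. Georgiev and S. B. Hopkins, "Privacy induces robustness: Information-computation gaps and sparse mean estimation," in *NeurIPS*, 2022.

[23] E. Linder, S. Raskhodnikova, A. Smith, and T. Steinke, "Privately evaluating untrusted black-box functions," in *STOC*, 2025.
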